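\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Coverage Guarantee for\\
Out-of-distribution Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the two-sided coverage guarantee of Cai, Jiang and Li
for contextual robust optimization under distribution shift. Their uncertainty
set is a box whose size is calibrated on $N$ reweighted training samples. The
existing proof conditions on an unordered sample, sorts it, and estimates partial
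sums of the weights. We give a proof that needs none of these steps. It adds one
sample and looks at the smallest and the largest of the $N+1$ leave-one-out
boxes. Feasibility of the smallest gives the lower bound, and minimality of the
largest gives the upper bound, each in one line. The argument also yields a
sharper constant, and an analytical example examines its tightness.
\end{abstract}

\section{Introduction}

Contextual robust optimization protects a decision against all cost vectors in an
uncertainty set built from observed covariates. The set should contain the true
cost with a prescribed probability $\alpha$, since lower coverage leaves the
decision exposed and higher coverage makes it conservative. \citet{cai2024}
construct such a set when the training and test distributions differ. Their main
theorem states that, with $N$ calibration samples and a known density ratio
taking values in $[\underline{w},\bar{w}]$, the test coverage is within
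$\bar{w}/((N+1)\underline{w})$ of $\alpha$. We make two contributions.

First, we prove this theorem by comparing the leave-one-out outputs of the
algorithm with their own minimum and maximum. The proof never determines which
samples are covered. It therefore needs no scores, ranks or quantile lemma, and
no auxiliary threshold fitted on $N+1$ samples.

Second, we obtain as a by-product that the coverage error lies between
$-\alpha\bar{w}/(N+1)$ and $(1-\alpha)\bar{w}/(N+1)$. This interval is at most
half as long as the original one and does not involve $\underline{w}$.

\textbf{Related Literature.} Earlier proofs of guarantees of this kind follow two
routes. (i) Weighted ranks: \citet{cai2024} use the weighted exchangeability
argument of \citet{tibshirani2019}, which conditions on the unordered sample and
then accumulates weights in the order of the scores. \citet[Lemma~2]{choi2026}
adapts that argument to get a lower coverage bound for the same calibration rule.
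The conditioning can be replaced by a change of measure, as \citet{harrison2012}
does for importance-weighted $p$-values, although a lemma on weighted ranks
remains; see also \citet{pournaderi2026} for the one-sided conformal guarantee.
(ii) Comparison with a full-sample threshold: conformal risk control
\citep{angelopoulos2024} compares the calibrated threshold with one fitted on all
$N+1$ samples, and handles distribution shift by multiplying the loss by the
density ratio. Its reverse inequality uses a second full-sample threshold and a
bound on the jumps of the empirical risk. This route, particularly in the
leave-one-out form of \citet[Proposition~1]{angelopoulos2026}, is the closest to
ours, and we share its use of feasibility and monotonicity.

The change of measure and the averaging over the held-out index in our proof are
thus known ideas; the latter is classical and is stated for risk control in
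\citet[Lemma~3.1]{bai2026}. Extremes of leave-one-out fits also appear in the
jackknife-minmax method \citep{barber2021}, where they define a wider prediction
interval. The step that we have not seen elsewhere is to use the two extreme
leave-one-out thresholds to bound the coverage of the unmodified algorithm from
both sides.

\section{Problem Setup}

\subsection{Robust Contextual LP}

We work in the setting of \citet{cai2024}. A decision maker sees covariates
$z\in\mathbb{R}^d$ but not the cost vector $c\in\mathbb{R}^n$, and solves
\[
\min_x\ \max_{c\in\mathcal{U}_\alpha(z)}\ c^\top x
\qquad \text{s.t.}\quad Ax=b,\ x\ge 0 .
\]
Here $\alpha\in(0,1)$ is the target probability that the uncertainty set
$\mathcal{U}_\alpha(z)$ contains $c$. Only this set matters for the guarantee.

\subsection{Distribution Shift}

The calibration data $\mathcal{D}_2=\{(c_i,z_i)\}_{i=1}^N$, with $N\ge1$, are
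i.i.d.\ from a training distribution $\mathcal{P}$. The test pair
$(c_{\mathrm{new}},z_{\mathrm{new}})$ is drawn independently from a test
distribution $\mathcal{Q}$. As in \citet{cai2024}, the two distributions have
densities $p$ and $q$, and the density ratio $w=q/p$ is well defined, so that
$q=wp$. We study the coverage error
\[
\Delta\coloneqq
\mathbb{P}\big(c_{\mathrm{new}}\in\mathcal{U}_\alpha(z_{\mathrm{new}})\big)-\alpha,
\]
where the probability is over both $\mathcal{D}_2$ and the test pair.

\section{OOD Robust Optimization}

\subsection{Algorithm}

The method of \citet{cai2024} uses a center $\hat f(z)\in\mathbb{R}^n$, a vector
of positive half-widths $\hat h(z)\in\mathbb{R}^n$, and a density ratio estimate
$\hat w(c,z)>0$. These are fitted independently of $\mathcal{D}_2$ and the test
pair, so we treat them as fixed functions. They define the nested boxes
\[
B_t(z)\coloneqq\big[\hat f(z)-t\hat h(z),\ \hat f(z)+t\hat h(z)\big],\qquad t>0 .
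\]
The method selects the smallest $t$ whose boxes capture at least an $\alpha$
fraction of the total weight in $\mathcal{D}_2$. Algorithm~\ref{alg} states this
step with the denominator cleared.

\begin{algorithm}[ht]
\caption{Confidence adjustment \citep[Algorithm~1]{cai2024}}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\mathcal{D}_2$, $\hat f$, $\hat h$, $\hat w$, $\alpha$
\State Let $\eta$ be the smallest $t>0$ satisfying
\begin{equation}\label{eq:calibrate}
\sum_{i=1}^N \hat w(c_i,z_i)\big(\one\{c_i\in B_t(z_i)\}-\alpha\big)\ge 0
\end{equation}
\State \textbf{Output}: $\mathcal{U}_\alpha(z)=B_\eta(z)$
\end{algorithmic}
\end{algorithm}

The smallest $t$ exists almost surely. Indeed, the sum in \eqref{eq:calibrate} is
nondecreasing and right-continuous in $t$ and is positive for large $t$. It is
negative for small $t$ unless some $c_i$ equals $\hat f(z_i)$, which has
probability zero. Positivity of $\hat h$ is implicit in \citet{cai2024}, because
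the algorithm needs it to have an output. If a coordinate of $\hat h(z)$ is
nonpositive, then $\bigcup_{t>0}B_t(z)$ has volume zero. If such $z$ had positive
probability, then with positive probability no $t$ would satisfy
\eqref{eq:calibrate}.

\subsection{Algorithm Analysis}

We keep the assumption of the original theorem.

\begin{assumption}\label{assump}
There are constants $0<\underline{w}\le\bar w<\infty$ with
$\underline{w}\le\hat w(c,z)\le\bar w$ for every $(c,z)$.
\end{assumption}

\begin{theorem}\label{thm}
If Assumption~\ref{assump} holds and $\hat w=w$, then the output of
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
-\frac{\alpha\,\bar w}{N+1}\ \le\ \Delta\ \le\ \frac{(1-\alpha)\,\bar w}{N+1}.
\end{equation}
In particular,
\begin{equation}\label{eq:original}
\Big|\mathbb{P}\big(c_{\mathrm{new}}\in\mathcal{U}_\alpha(z_{\mathrm{new}})\big)
-\alpha\Big|\le\frac{1}{N+1}\cdot\frac{\bar w}{\underline{w}} .
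\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Theorem~1 of \citet{cai2024}. The complete
proof is in Appendix~\ref{app:thm}, and its idea is as follows. Draw $N+1$
training samples and test each against the box calibrated on the other $N$. The
smallest of these boxes captures at least an $\alpha$ fraction of the weight of
the $N$ samples that produced it. Each of those samples is tested against a box
at least as large, so at least the same fraction passes. Likewise, the interior
of the largest box captures at most an $\alpha$ fraction of the weight of its own
$N$ samples, so at most that fraction passes. Each comparison leaves one sample
unaccounted for, and this sample is the error term in \eqref{eq:main}.

The guarantee for an inexact density ratio follows by the usual total variation
argument \citep{lei2021,cai2024}. Let $\hat{\mathcal{Q}}$ have density
$\hat w p/m$, where $m\coloneqq\int\hat w p$, and write
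$D_{\mathrm{TV}}(\mathcal{Q},\hat{\mathcal{Q}})
=\sup_S|\mathcal{Q}(S)-\hat{\mathcal{Q}}(S)|$.

\begin{corollary}\label{coro}
Under Assumption~\ref{assump} alone,
\[
|\Delta|\le\frac{\max\{\alpha,1-\alpha\}}{N+1}\cdot\frac{\bar w}{\underline{w}}
+D_{\mathrm{TV}}(\mathcal{Q},\hat{\mathcal{Q}}).
\]
\end{corollary}

Since $\max\{\alpha,1-\alpha\}<1$, this implies Corollary~1 of \citet{cai2024}.

\section{Tightness of the Guarantee}

An analytical example shows how little the two comparisons lose. Take $n=1$,
$\hat f\equiv0$, $\hat h\equiv1$ and $\hat w=w$. Under $\mathcal{P}$, let $c$ be
uniform on $[0,1]$ and independent of $z$.

\paragraph{No Shift.} Let $w\equiv\bar w=1$. Then $\eta$ is the
$\lceil\alpha N\rceil$-th smallest of $c_1,\dots,c_N$, and the coverage is
$\E[\eta]=\lceil\alpha N\rceil/(N+1)$. Hence
\[
(N+1)\Delta=\lceil\alpha N\rceil-\alpha N-\alpha .
\]
The lower bound in \eqref{eq:main} is attained when $\alpha N$ is an integer. The
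upper bound is approached as $\alpha N$ decreases to an integer.

\paragraph{Label Shift.} Fix $\bar w>1$ and put $\delta=1/(2\bar w)$. Let
$w=\bar w$ for $c>1-\delta$ and $w=1/(2-2\delta)$ otherwise. Every calibration
sample then carries at least a fraction $\delta/N$ of the total weight. For
$N>1/\delta$ and $\alpha=1-N^{-2}$, the box must capture all of them, so
$\eta=\max_i c_i$ and
\[
\Delta=\frac1{N^2}-\int_0^1 w(c)\,c^N\,\mathrm{d}c
\le\frac1{N^2}-\frac{\bar w\,\big(1-(1-\delta)^{N+1}\big)}{N+1}.
\]
Together with \eqref{eq:main}, this gives $(N+1)\Delta\to-\bar w$ as
$N\to\infty$. Thus $\bar w$ is the best bound on $(N+1)|\Delta|$ that holds for
all $\alpha$ and $N$.

\medskip
\textbf{Discussions.} The proof makes little use of the shape of the uncertainty
set. The lower bound needs only that the sets are nested and that the smallest
feasible $t$ exists. The upper bound also needs that an independent sample has
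probability zero of entering the sets exactly at a given $t$. The same proof
therefore applies to ellipsoids and other scaled norm balls. Like the original
guarantee, ours is marginal over the covariates and the calibration data.

\appendix

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{proof}
Let $(c_i,z_i)$, $1\le i\le N+1$, be i.i.d.\ from $\mathcal{P}$, and define
\[
g_i(t)\coloneqq w(c_i,z_i)\big(\one\{c_i\in B_t(z_i)\}-\alpha\big),
\qquad
\eta_i\coloneqq\min\Big\{t>0:\ \sum_{j\ne i}g_j(t)\ge0\Big\}.
\]
Each $g_i$ is nondecreasing with values in $[-\alpha\bar w,(1-\alpha)\bar w]$.
The number $\eta_i$ is the output of Algorithm~\ref{alg} without sample $i$, so
it is independent of $(c_i,z_i)$ and has the law of $\eta$. Since $wp=q$,
\begin{equation}\label{eq:mean}
\E[g_i(\eta_i)]
=\E\int\big(\one\{c\in B_\eta(z)\}-\alpha\big)\,q(c,z)\,\mathrm{d}c\,\mathrm{d}z
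=\Delta .
\end{equation}
By the same independence, and since $\mathcal{P}$ has a density, $c_i$ is almost
surely not on the boundary of $B_{\eta_i}(z_i)$. Hence $g_i(\eta_i)$ almost
surely equals the left limit $g_i(\eta_i-)$.

Let $\eta_k$ be the smallest and $\eta_\ell$ the largest of
$\eta_1,\dots,\eta_{N+1}$. Then
\begin{alignat*}{3}
\sum_{i}g_i(\eta_i)\ &\ge\ \sum_{i}g_i(\eta_k)
  &&\ \ge\ g_k(\eta_k) &&\ \ge\ -\alpha\bar w,\\
\sum_{i}g_i(\eta_i-)\ &\le\ \sum_{i}g_i(\eta_\ell-)
  &&\ \le\ g_\ell(\eta_\ell-) &&\ \le\ (1-\alpha)\bar w .
\end{alignat*}
In each line the first inequality is monotonicity. The second is the definition
of the threshold: $\sum_{i\ne k}g_i(\eta_k)\ge0$, while
$\sum_{i\ne\ell}g_i(t)<0$ for $0<t<\eta_\ell$. By \eqref{eq:mean}, both leftmost
sums have expectation $(N+1)\Delta$, which proves \eqref{eq:main}. Finally,
$\underline{w}\le\int wp=1$, so \eqref{eq:main} implies \eqref{eq:original}.
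\end{proof}

\subsection{Proof of Corollary~\ref{coro}}

\begin{proof}
Replacing $\hat w$ by $\hat w/m$ does not change $\eta$. The function $\hat w/m$
is the exact density ratio of $\hat{\mathcal{Q}}$ to $\mathcal{P}$, and it is at
most $\bar w/\underline{w}$ because $m\ge\underline{w}$. For the set
$S\coloneqq\{(c,z):c\in B_\eta(z)\}$, Theorem~\ref{thm} therefore gives
\[
\big|\E[\hat{\mathcal{Q}}(S)]-\alpha\big|
\le\frac{\max\{\alpha,1-\alpha\}}{N+1}\cdot\frac{\bar w}{\underline{w}} .
\]
The claim follows because $\Delta=\E[\mathcal{Q}(S)]-\alpha$ and
$|\mathcal{Q}(S)-\hat{\mathcal{Q}}(S)|\le
D_{\mathrm{TV}}(\mathcal{Q},\hat{\mathcal{Q}})$ for every realization of $S$.
\end{proof}

\end{document}
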